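# How Carefully Must One Select the Columns of a Generic Low-Rank Tensor?

Claude

*Autonomous unpublished manuscript*

Abstract— **Pimentel-Alarcón computes the canonical polyadic decomposition (CPD) of a generic tensor from one particular set of its columns. We ask which other sets would do. Take a generic real tensor of order $K\ge3$, size $D_1\times\cdots\times D_K$ and rank $2\le R\le D_1$. Let $M=D_2\cdots D_K$ and $n=\sum_{k\ge2}(D_k-1)$. We prove that a set of columns determines the CPD if and only if it is *spanning* (a rank condition modulo 2) and it either has more than $n+R$ members or contains $R$ pairs of matching columns from two parallel subtensors. For fixed $K$ and $\varepsilon$ and large $M$, we prove that every spanning set of at least $n+M^{\varepsilon}\sqrt{RM}$ columns yields the CPD in polynomial time, whatever the shape of the tensor. Polynomially fewer columns can defeat the linearization method that we use. Finally, with Gaussian factors and noise, a determining set of exactly $n+R$ columns allows a median error proportional to the noise, but never such a mean error.**

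## I. Introduction

The eigenvalue method for the CPD [1], [2] does not need the whole tensor. The version in [3] reads the faces through one corner and part of a second slice, which amounts to $n+R$ columns. Its author calls these columns carefully selected. In this paper we determine how much care is needed.

For uniqueness, care saves at most one column. Fewer than $n+R$ columns never suffice. Exactly $n+R$ suffice only if they contain a matrix pencil like the one in [3]. With $n+R+1$ columns, any set that determines a rank-1 tensor also works at rank $R$. For computation, about $\sqrt{RM}$ columns beyond the first $n$ are enough at every fixed order, even if an adversary picks the spanning set.

The closest work is that of Sørensen and De Lathauwer [4], who give uniqueness conditions for tensors with missing columns and an algorithm based on observed $2\times2$ blocks. Entrywise sampling is studied in [5]–[7]. We know of no earlier characterization of the column sets that determine a generic CPD.

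The sufficiency of $n+R+1$ columns comes from the trisecant lemma [8], a standard tool for uniqueness. The difficulty lies at $n+R$. Over $\mathbb C$ this case is governed by varieties of minimal degree, which are classified in the toric setting in [9]. Over $\mathbb R$, varieties of larger degree can also give uniqueness [10], and we have to exclude them.

Our algorithm is the linearization of [11], [12]; the guarantee is what is new. The guarantee in [12] depends on the number of available equations. For random columns of a third-order tensor, its quadratic case requires on the order of $R^{1/3}M^{2/3}$ columns. Ours requires about $R^{1/2}M^{1/2}$, holds at every fixed order, and covers sets that contain no $2\times2$ block.

### Organization of the paper

Section II characterizes the sets that determine the CPD. Section III gives the algorithm, its guarantee and its limit. Section IV treats noise. Each theorem is stated after the argument that proves it.

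### Notation

| Symbol | Meaning |
|---|---|
| $\omega=(\omega_2,\dots,\omega_K)$ | position of the column $\mathbf x_\omega\in\mathbb R^{D_1}$ |
| $\Omega$, $N$ | set of observed positions, and its size |
| $\mathbf e_\omega\in\{0,1\}^{D_2+\cdots+D_K}$ | incidence vector, with a one at place $\omega_k$ of block $k$ |
| $M$, $n$, $m$ | $D_2\cdots D_K$, $\ \sum_{k\ge2}(D_k-1)$, $\ K-1$ |

## II. Model and Main Results

Let $\mathcal X=\sum_{r=1}^R\bigotimes_{k=1}^K\mathbf u^{kr}$, with $D_2\ge\cdots\ge D_K\ge2$. We make two assumptions.

**A1** The vectors $\mathbf u^{kr}\in\mathbb R^{D_k}$ are independent and have densities.

**A2** $K\ge3$ and $2\le R\le D_1$.

We say that $\Omega$ *determines the CPD* if, for Lebesgue-almost all factors, every sum of $R$ real rank-1 tensors that agrees with $\mathcal X$ on the columns in $\Omega$ has the same $R$ terms.

The answer involves two notions. The incidence vectors of all $M$ positions have rank $n+1$ over any field. We call $\Omega$ *spanning* if its own incidence vectors have rank $n+1$ modulo 2, and hence also over $\mathbb R$. For $K=3$, this says that $\Omega$ is a connected bipartite graph on all $D_2+D_3$ indices.

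A *ladder with $j$ rungs* consists of $2j$ distinct positions $a_1,b_1,\dots,a_j,b_j$ such that $\mathbf e_{b_i}-\mathbf e_{a_i}$ does not depend on $i$. These are matching columns of two parallel subtensors. The set used in [3] contains the ladder $a_i=(i,1,1,\dots,1)$, $b_i=(i,2,1,\dots,1)$, $i\le R$.

**Why spanning matters.** For a rank-1 array without zeros, the log-magnitude of the entry at $\omega$ is a real linear function of $\mathbf e_\omega$. Its sign is a linear function of $\mathbf e_\omega$ modulo 2. A spanning set therefore determines such an array through two linear systems (compare [13]).

If $\Omega$ is not spanning, some linear function modulo 2 vanishes on $\Omega$ but not at every position. Flipping the corresponding signs in the factors of one term changes that term and preserves the observations. So we assume from now on that $\Omega$ is spanning.

**Sets that work.** Let $\mathbf U^1=[\mathbf u^{11}\cdots\mathbf u^{1R}]$. Then
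$$\mathbf x_\omega=\mathbf U^1\boldsymbol\theta_\omega,\qquad \theta_{\omega r}=\prod_{k\ge2}\mathrm u^{kr}_{\omega_k}.$$
The observed matrix is $\mathbf U^1\mathbf V^{\mathsf T}$, where $\mathbf V$ has columns $\mathbf v^r=(\theta_{\omega r})_{\omega\in\Omega}$.

Let $Z\subseteq\mathbb P^{N-1}$ be the Zariski closure of the restrictions of rank-1 arrays to $\Omega$. It is irreducible of dimension $n$. It lies in no hyperplane, because its coordinates are distinct monomials. For $N\ge R$, the observed matrix therefore almost surely has rank $R$ and row space $L=\operatorname{span}\{\mathbf v^r\}$. The decompositions that fit the data correspond to bases of $L$ made of restrictions of real rank-1 arrays. In particular, the CPD is determined if $L$ meets $Z$ only in the points $\mathbf v^r$.

The trisecant lemma [8, Prop. 2.6] applies to any irreducible $n$-dimensional variety in $\mathbb P^{N-1}$ that lies in no hyperplane. It states that if $j+n<N$, the span of $j$ general points of the variety contains no other point of it. This settles the case $N\ge n+R+1$.

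Next suppose that $\Omega$ contains a ladder with $R$ rungs. Let $\mathbf V_a$ and $\mathbf V_b$ be the corresponding $R\times R$ submatrices of $\mathbf V$. Almost surely $\mathbf V_a$ is invertible and $\mathbf V_b=\mathbf V_a\boldsymbol\Lambda$, where $\boldsymbol\Lambda$ is diagonal with distinct entries $\lambda_r$. If $\mathbf{Vz}\in Z$, the $2\times2$ minors of $[\mathbf V_a\mathbf z\ \ \mathbf V_b\mathbf z]$ vanish. Then $\mathbf z$ is an eigenvector of $\boldsymbol\Lambda$, so $\mathbf{Vz}$ is a multiple of some $\mathbf v^r$. Again the CPD is determined.

**Too few columns.** Lists of $R$ nonzero rank-1 tensors form a manifold of dimension $R(D_1+n)$. The observed matrices lie in a variety of dimension $R(D_1+N-R)$ if $N\ge R$, and $D_1N$ otherwise. When $N<n+R$ this is smaller, so the generic fiber has positive dimension and the CPD is not determined.

It remains to treat $N=n+R$ when there is no ladder with $R$ rungs. We take three steps.

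**Step 1: a large triangulation.** We show that the points $\{\mathbf e_\omega\}_{\omega\in\Omega}$ have a regular triangulation with at least $R+1$ simplices. Here *regular* means that it consists of the lower faces of a lifting by heights. A related classification, for arbitrary triangulations, is in [14].

The *nullity* of a subset is the dimension of the space of linear relations among its incidence vectors. Thus $\Omega$ has nullity $R-1$. Call a subset *rich* if it has a regular triangulation in which the number of simplices exceeds the nullity by at least two.

Supersets of rich sets are rich. Indeed, a new $0/1$ point lies outside the convex hull of the old ones, and giving it a very large height extends the triangulation [15, Sec. 4.3]. If the dimension rises, the nullity and the number of simplices stay the same. Otherwise the nullity rises by one, and at least one simplex is added.

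Suppose that $\Omega$ is not rich, so that no subset is. We will build a ladder with $R$ rungs.

A circuit (a minimal dependent set) whose relation has $p$ positive and $q$ negative coefficients has regular triangulations with $p$ and with $q$ simplices. Convex position gives $p,q\ge2$, so $p=q=2$. Write the relation as $\alpha\mathbf e_a+\beta\mathbf e_b=\gamma\mathbf e_c+\delta\mathbf e_d$ with positive coefficients. A mode in which $a$ and $b$ differ shows, after relabeling, that $\gamma=\alpha$ and $\delta=\beta$. If $\alpha\ne\beta$, then $c$ would agree with $a$ in every mode. Hence every circuit is a *square*,
$$\mathbf e_a+\mathbf e_b=\mathbf e_c+\mathbf e_d.$$
Its *diagonals* are $\{a,b\}$ and $\{c,d\}$, and the other four pairs are its *sides*.

Fix a basis $B\subseteq\Omega$. Each point outside $B$ forms a unique circuit with points of $B$. We claim that any two such circuits intersect in exactly one side of each.

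Their union has nullity 2. If they are disjoint, it is a join of two squares. This has a regular triangulation with four simplices and is rich. So they meet, and we choose the signs of their $\pm1$ relations to agree at a common point. The relations on the union that vanish at this point form a line. Hence the difference of the two relations is supported on a circuit, and has exactly four nonzero entries of equal magnitude. Its entries are $\pm1$ on the symmetric difference, and $0$ or $\pm2$ on the intersection. The circuits therefore share exactly two points, where their relations agree. If these form a diagonal, the union is an octahedron. Lowering that diagonal gives four simplices, so the octahedron is rich. This proves the claim.

Since $R\ge2$, $\Omega$ contains a square, which is a ladder with two rungs. Suppose we have a ladder with $2\le j<R$ rungs in which $a_1,\dots,a_j,b_1$ are independent. Extend these points to a basis $B$. There are $R-1$ points outside $B$, so one of them differs from $b_2,\dots,b_j$. Let $C$ be its circuit. For each $i\ge2$, the claim says that $C$ meets $\{a_1,b_1,a_i,b_i\}$ in $\{a_1,b_1\}$ or in $\{a_1,a_i\}$.

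If $b_1\in C$, the side of $C$ opposite to $\{a_1,b_1\}$ is a new rung. One of its points is in $B$, so independence is preserved.

Otherwise $C$ contains $a_1,\dots,a_j$, so $j\le3$.

- If $j=2$, we read the ladder as having rungs $(a_1,a_2)$ and $(b_1,b_2)$, and we are in the previous case.
- If $j=3$, then $\{a_2,a_3\}$ is a diagonal of $C$. Replace $b_1$ by $b_2$ in $B$. The circuit of $b_3$ now meets $C$ in this diagonal, contrary to the claim.

The ladder thus grows to $R$ rungs, which we had excluded. So $\Omega$ is rich.

**Step 2: a subspace with $R+1$ real points.** We use Viro's deformation, as in [16]. Delete the first coordinate of each block, so that $\mathbf e_\omega\in\mathbb Z^n$. Since $\Omega$ is spanning, $\mathbf y\mapsto(\mathbf y^{\mathbf e_\omega})_{\omega\in\Omega}$ maps $(\mathbb R\setminus\{0\})^n$ injectively into $Z$.

Let $w_\omega$ be the heights of the triangulation. Take a real $n\times N$ matrix $(c_{i\omega})$ with nonzero maximal minors, and independent uniform signs $s_\omega$. For $\tau>0$ consider
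$$\sum_{\omega\in\Omega}c_{i\omega}\,s_\omega\,\tau^{w_\omega}\,\mathbf y^{\mathbf e_\omega}=0,\qquad i=1,\dots,n.\tag{1}$$

For each simplex $\Delta$, some affine function $\langle\boldsymbol\alpha,\cdot\rangle+\beta$ equals the heights on $\Delta$ and is smaller at all other points. Substitute $\tau^{-\alpha_i}y_i$ for $y_i$ and divide by $\tau^\beta$. As $\tau\to0$, only the terms in $\Delta$ remain. The limiting system says that $(s_\omega\mathbf y^{\mathbf e_\omega})_{\omega\in\Delta}$ is proportional to a fixed vector without zeros. This determines every $|y_i|$. On the $n$ signs of $\mathbf y$ it imposes $n$ linear equations modulo 2, with a uniformly random right-hand side. So it has one real solution on average, and its solutions are nondegenerate.

Fix signs for which the limiting systems have at least $R+1$ solutions in total. These persist for small $\tau$. They give distinct solutions of (1), because different simplices have different $\boldsymbol\alpha$. The $n$ linear equations behind (1) thus define an $R$-dimensional subspace with $R+1$ nondegenerate real points on $Z$.

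**Step 3: an open set of ambiguous tensors.** By the implicit function theorem, these $R+1$ points continue uniquely to all nearby subspaces. Choose a nearby subspace where their span has the largest dimension $j\le R$, and select $j$ independent points. Any small perturbation of these $j$ points lies in a nearby subspace. By maximality, their span still contains a further point. Thus an open set of real $j$-tuples has an extra point in its span.

The trisecant lemma forbids this when $j<R$, so $j=R$. Exchanging one basis vector for the extra point gives a second decomposition, for a nonempty open set of factors. This completes the proof of our first result.

**Theorem 1.** *Under* **A1**–**A2**, *a set $\Omega$ determines the CPD if and only if it is spanning and at least one of the following holds:*

1. *$N\ge n+R+1$;*
2. *$N=n+R$ and $\Omega$ contains a ladder with $R$ rungs.*

When can the second case occur? There the ladder accounts for all $R-1$ relations, so $a_1,\dots,a_R$ are independent. They agree in some mode $k$, which gives $R\le n-D_k+2\le n-D_K+2$.

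Conversely, suppose this bound holds. Take the $n+1$ positions that differ from $(1,\dots,1)$ in at most one mode. Choose $R$ of them with last index 1, including $(1,\dots,1)$, and add their copies with last index 2. This adds $R-1$ positions and creates a ladder.

**Corollary 1.** *Assume* **A1**–**A2** *and $M\ge n+R+1$. The fewest columns that determine the CPD number $n+R$ if $R\le n-D_K+2$, and $n+R+1$ otherwise.*

For $K=3$ the condition reads $R\le D_2$. So the rank assumption of [3] describes exactly the range in which its number of columns can be attained.

## III. Computational Complexity

Without a ladder there is no pencil to diagonalize, and we use longer identities. A *trade of length $j$* is a pair of lists $\omega^1,\dots,\omega^j$ and $\nu^1,\dots,\nu^j$ in $\Omega$ with $\sum_t\mathbf e_{\omega^t}=\sum_t\mathbf e_{\nu^t}$. Its *form* is
$$F(\mathbf z)=\prod_{t=1}^j\langle\boldsymbol\theta_{\omega^t},\mathbf z\rangle-\prod_{t=1}^j\langle\boldsymbol\theta_{\nu^t},\mathbf z\rangle,\qquad\mathbf z\in\mathbb R^R.\tag{2}$$
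The pure powers $z_r^j$ cancel. Call all other monomials *mixed*. The condition we need is the following.

**(C)** The degree-$\ell$ multiples of the forms of trades of length at most $\ell$ span all mixed monomials of degree $\ell$.

**Algorithm 1: CPD from prescribed columns**

> **Input:** columns $\{\mathbf x_\omega\}_{\omega\in\Omega}$, rank $R$, degree $\ell$.
>
> **PART 1: The first factor.**
> 1. Find a basis $\tilde{\mathbf U}$ of the span of the columns, and their coefficients $\tilde{\boldsymbol\theta}_\omega$.
> 2. Build the forms in (C), with $\tilde{\boldsymbol\theta}_\omega$ in place of $\boldsymbol\theta_\omega$. Compute the space $\mathcal N$ of symmetric order-$\ell$ tensors that they annihilate.
> 3. Contract two random elements of $\mathcal N$ with a random vector in $\ell-2$ modes, obtaining matrices $\mathbf E_1,\mathbf E_2$.
> 4. Let $\hat{\boldsymbol\Gamma}$ hold the eigenvectors of $\mathbf E_2^{-1}\mathbf E_1$, and put $\hat{\mathbf U}^1=\tilde{\mathbf U}\hat{\boldsymbol\Gamma}$.
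>
> **PART 2: The other factors.**
>
> 5. For each $r$, complete $((\hat{\boldsymbol\Gamma}^{-1}\tilde{\boldsymbol\theta}_\omega)_r)_{\omega\in\Omega}$ to a rank-1 array by solving for log-magnitudes and signs.
>
> **Output:** $\hat{\mathbf U}^1$ and the factors of these arrays.

Write $\mathbf U^1=\tilde{\mathbf U}\boldsymbol\Gamma$. Under (C), $\mathcal N$ is spanned by the $\ell$-th tensor powers of the columns of $\boldsymbol\Gamma^{-\mathsf T}$. Hence $\mathbf E_i=\boldsymbol\Gamma^{-\mathsf T}\boldsymbol\Lambda_i\boldsymbol\Gamma^{-1}$ with generic diagonal $\boldsymbol\Lambda_i$. Step 4 finds $\boldsymbol\Gamma$ up to order and scale, and step 5 succeeds when $\Omega$ is spanning.

Counting logarithms and exponentials as single operations, the costs are as follows.

| Steps | Task | Cost |
|---|---|---|
| 1, 4 | basis, coefficients, one $R\times R$ eigenproblem | $\mathcal O(D_1NR)$ |
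| 2, 3 | listing trades, null space, contraction | $N^{\mathcal O(\ell)}$ |
| 5 | $2R$ linear systems | $\mathcal O(RN^3)$ |

### When the algorithm succeeds

Fix $K$, a number $0<\varepsilon<1/2$, and an even $\ell\ge8m/\varepsilon$. Let $M$ be large, and suppose
$$N\ge n+N_*,\qquad N_*=M^\varepsilon\sqrt{RM}.$$
In particular $R\le M$. Put $g=M^{\varepsilon/(4m)}$.

Condition (C) says that a matrix with polynomial entries has full rank. It therefore holds almost surely if it holds for one choice of factors. We make that choice at random.

Fix a mixed monomial $z_{r_1}\cdots z_{r_\ell}$ with $r_1\le\cdots\le r_\ell$. Let $T$ be its set of indices, and let $s<\ell$ be the multiplicity of $r_1$. We will show that, except with probability $e^{-cg}$, some form (2) is a nonzero scalar times a divisor of this monomial. Here $c>0$ depends only on $K,\varepsilon,\ell$, and the distribution of the factors will not depend on the monomial. A union bound over at most $M^\ell$ monomials then proves (C).

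Let $h$ be the first mode with $D_2\cdots D_h>\sqrt M$. Write positions as $(I,x,J)$, where $x$ is the index in mode $h$. The tuples $I$ and $J$, which may be empty, each take at most $\sqrt M$ values. Call a position *left-heavy* if at least $M^{\varepsilon/2}$ members of $\Omega$ share its $(I,x)$. Define *right-heavy* in the same way with $(x,J)$.

**Case 1: at least $N_*/4$ positions are heavy on the same side.** Say they are left-heavy. Let $\Omega'$ be the set of these positions, let $N'$ be its size, and absorb $x$ into $I$. The modes now form two groups. If $I$ takes $P$ values in $\Omega'$ and $J$ takes $Q$ values, then
$$\frac{N'}{P}\ge M^{\varepsilon/2},\qquad\frac{N'}{Q}\ge M^{\varepsilon/2},\qquad\frac{N'^2}{PQ}\ge RM^{\varepsilon/2}.\tag{3}$$
We cannot treat the groups as single modes, because their factors are tensor products and are not generic vectors. We will instead sparsify each mode at its own rate.

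*Making the set uniform.* The *$k$-stem* of a position consists of its indices in the group not containing $k$, together with the indices that precede $k$ in its own group. The *extensions* of a stem are the values in mode $k$ that occur with it.

Let $\kappa=8m(1+\log_2M)^m$. Discard the positions whose $I$ is shared by fewer than $N'/(4P)$ members of $\Omega'$, or whose $J$ is shared by fewer than $N'/(4Q)$. At least half remain. By the pigeonhole principle, there are numbers $f_k$ and at least $4mN'/\kappa$ remaining positions whose $k$-stem, for every $k$, is shared by between $f_k$ and $2f_k$ members of $\Omega'$. Keep only these. They have at most $N'/f_k$ different $k$-stems.

Whenever a $k$-stem is shared by fewer than $2f_k/\kappa$ current positions, delete those positions. This removes fewer than $2mN'/\kappa$ in total. We are left with a nonempty set $H$ in which each $k$-stem is shared by between $2f_k/\kappa$ and $2f_k$ members.

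Let $k'$ follow $k$ in its group, and put $f_{k'}=1$ if $k$ is last. The number of extensions of a $k$-stem in $H$ is within a factor $\kappa$ of $f_k/f_{k'}$. If $\beta_k$ is the smallest such number, they all lie in $[\beta_k,\kappa^2\beta_k]$. Telescoping gives
$$\prod_{k\text{ in }J}\beta_k\ge\frac{N'}{8\kappa^mP},\qquad\prod_{k\text{ in }I}\beta_k\ge\frac{N'}{8\kappa^mQ}.\tag{4}$$

*Choosing the factors.* Call mode $k$ *wide* if $\beta_k\ge\ell g$. Put $p_k=g/\beta_k$ for wide modes and $p_k=1$ for the others, so that $p_k\le\ell g/\beta_k$ always. Since $g^m=M^{\varepsilon/4}$, (3) and (4) show that both groups contain a wide mode, and that
$$\prod_kp_k\le\frac1{4\ell R}.\tag{5}$$
For $k\ge2$, let the entries $\mathrm u^{kr}_i$ be independent, equal to 1 with probability $p_k$ and to 0 otherwise.

Call value $i$ of mode $k$ *active* if $\mathrm u^{kr}_i=1$ for some $r\in T$. In a wide mode this has probability between $p_k$ and $\ell p_k$. By Chernoff's bound, except with probability $2mMe^{-g/8}$, every stem of every wide mode has between $g/2$ and $2\ell\kappa^2g$ active extensions. Condition on any set of active values with this property.

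*Finding closed walks.* Ban any set of at most $g/4$ values in each wide mode. View the members of $H$ whose values are all active and unbanned as the edges $(I,J)$ of a bipartite graph. The graph is nonempty: follow allowed extensions from any $I$ in $H$ to an allowed $J$, and from there to an allowed $I'$.

The neighbors of a vertex are the leaves of a tree of extensions. Its branching at mode $k$ varies by a factor of at most $8\ell\kappa^2$, and is at least $g/4$ if $k$ is wide. Hence the fraction of neighbors with a prescribed value in a wide mode is at most
$$\eta=4(8\ell\kappa^2)^m/g.$$

We claim that some closed walk $I_1J_1\cdots I_\ell J_\ell$ takes $\ell$ distinct values in each wide mode. The argument is a weighted form of Janzer's cycle counting [17].

Let $\mathbf A$ have entry $(\deg I\cdot\deg J)^{-1/2}$ at each edge, and put $\mathbf S=\mathbf A\mathbf A^{\mathsf T}$. Weight each walk by the product of its entries in $\mathbf A$. The total weight of the closed walks is $\operatorname{tr}\mathbf S^\ell$. This is at least 1, because $\mathbf S$ is positive semidefinite and diagonally similar to the transition matrix of the two-step random walk.

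Take a wide mode in the group of $I$. Let $\boldsymbol\Pi_i$ project onto the vertices with value $i$ in that mode. The same similarity turns $\boldsymbol\Pi_i\mathbf S\boldsymbol\Pi_i$ into a nonnegative matrix with row sums at most $\eta$, so its norm is at most $\eta$. For $1\le t<\ell$, the walks in which $I_1$ and $I_{1+t}$ agree in this mode have weight
$$\sum_i\operatorname{tr}(\boldsymbol\Pi_i\mathbf S^t\boldsymbol\Pi_i\mathbf S^{\ell-t})\le\sum_i\operatorname{tr}(\boldsymbol\Pi_i\mathbf S\boldsymbol\Pi_i\mathbf S^{\ell-1})\le\eta\operatorname{tr}\mathbf S^{\ell-1}\le\eta M^{1/\ell}\operatorname{tr}\mathbf S^\ell.$$
For the first inequality, expand in an eigenbasis of $\mathbf S$ and use $a^tb^{\ell-t}+a^{\ell-t}b^t\le ab^{\ell-1}+a^{\ell-1}b$ for $a,b\ge0$. The last follows from Hölder's inequality and $\operatorname{tr}\mathbf S^\ell\ge1$.

The same bound holds for every pair of places on the walk, and for the group of $J$. Since $M^{1/\ell}\le\sqrt g$, we have $m\ell^2\eta M^{1/\ell}<1$ for large $M$. This proves the claim. By banning the values of each walk in turn, we obtain $\lfloor g/(4\ell)\rfloor$ such walks with no common value in any wide mode.

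*Isolating the monomial.* Each walk gives the trade $\omega^t=(I_t,J_t)$, $\nu^t=(I_{t+1},J_t)$, with indices modulo $\ell$. Consider two events.

- For each $t$ and each value $i$ of $\omega^t$ in a wide mode $k$, the only $r\in T$ with $\mathrm u^{kr}_i=1$ is $r_t$. As $p_k\le1/\ell$, this has conditional probability at least $(3\ell)^{-m\ell}$.
- For all $r\notin T$, the coefficient $\theta_{\omega r}$ vanishes at all $2\ell$ positions of the trade. By (5), this has probability at least $1/2$.

These events are independent of each other and across walks. So both occur for some walk, except with probability exponentially small in $g$. For that walk, $\langle\boldsymbol\theta_{\omega^t},\mathbf z\rangle=z_{r_t}$ for all $t$. Also $\boldsymbol\theta_{\nu^s}=\mathbf 0$, because both groups contain a wide mode and $r_s\ne r_{s+1}$. Hence $F=z_{r_1}\cdots z_{r_\ell}$.

**Case 2: fewer than $N_*/4$ positions are heavy on each side.** Discard all heavy positions. Then discard any position that is now alone with its value of $x$; there are at most $D_h\le n$ of these. At least $N_*/2$ positions remain. Let $N_x$ of them have value $x$.

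We pair positions, in the spirit of [18]. Form a multigraph whose vertices are all $W=M/D_h$ pairs $(I,J)$. For any two different remaining positions $(I,x,J)$ and $(I',x,J')$, join $(I,J')$ to $(I',J)$ by an edge labeled $x$.

There are no loops, and each vertex meets at most $M^\varepsilon$ edges with a given label. For each $x$ we can therefore keep a matching of at least $\binom{N_x}2/(2M^\varepsilon)\ge N_x^2/(8M^\varepsilon)$ edges labeled $x$, and delete the others. Each label now has at most $W$ edges. By the Cauchy–Schwarz inequality, the total number of edges is at least
$$\frac{(N_*/2)^2}{8D_hM^\varepsilon}=\frac{RWM^\varepsilon}{32}.$$

Janzer's theorem [17] states that for even $\ell\ge4$ there is $c_\ell\ge1$ with the following property. Every properly edge-colored simple graph with $W$ vertices and at least $c_\ell W^{1+2/\ell}$ edges has a cycle of length $\ell$ with distinct colors. Allowing for parallel edges, any $c_\ell W^{1+2/\ell}$ of our edges contain a cycle of length 2 or $\ell$ with distinct labels.

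Choose independent uniform $\chi(x)\in\{1,\dots,R\}$. Put $\mathrm u^{hr}_x=1$ if $\chi(x)=r$, and 0 otherwise. Leave the entries in the other modes as indeterminates.

Call $x$ active if $\chi(x)\in T$. By Chernoff's bound, the active labels carry at least $WM^\varepsilon/32$ edges, except with probability $e^{-M^\varepsilon/128}$. Condition on such an active set. Group its labels greedily into disjoint bundles that carry between $c_\ell W^{1+2/\ell}$ and $2c_\ell W^{1+2/\ell}$ edges each. There are at least $g$ bundles, and we pick a cycle with distinct labels in each.

Write the vertices of such a cycle as $(I_t,J_{t-1})$, with cyclic indices. Let $x_t$ label the edge from $(I_t,J_{t-1})$ to $(I_{t+1},J_t)$. Then
$$\omega^t=(I_t,x_t,J_t),\qquad\nu^t=(I_{t+1},x_t,J_{t-1})$$
is a trade. For a cycle of length $\ell$, require $\chi(x_t)=r_t$ for all $t$. For length 2, require $\chi(x_1)=r_1$ and $\chi(x_2)=r_\ell$, and read $s$ as 1 below. The requirement holds with probability at least $\ell^{-\ell}$, independently across bundles.

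When it holds, $F=(\mu-\mu')\prod_tz_{\chi(x_t)}$, where $\mu$ and $\mu'$ are monomials in the indeterminates. Let $\mathrm u(I)$ and $\mathrm u(J)$ denote the products of the entries of term $r_1$ indexed by $I$ and $J$. The part of $\mu/\mu'$ that involves this term telescopes to
$$\frac{\mathrm u(I_1)\,\mathrm u(J_s)}{\mathrm u(I_{s+1})\,\mathrm u(J_0)}.$$
This is not 1, because $(I_1,J_0)$ and $(I_{s+1},J_s)$ are different vertices. So $\mu\ne\mu'$. After the union bound has fixed $\chi$, we give the indeterminates real values that keep these finitely many differences nonzero.

In both cases (C) holds, and we arrive at our second result.

**Theorem 2.** *Fix $K\ge3$, $0<\varepsilon<1/2$ and an even $\ell\ge8(K-1)/\varepsilon$. There is $M_0$ such that the following holds under* **A1**–**A2** *whenever $M\ge M_0$. For every spanning $\Omega$ with*
$$N\ge n+M^\varepsilon\sqrt{RM},$$
*Algorithm 1 returns the CPD with probability 1, in $\mathcal O(D_1NR)+N^{\mathcal O(\ell)}$ operations.*

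### When the algorithm fails

Let $D_1=\cdots=D_K=R$ and fix $0<\varepsilon<1/2$. Keep each position independently with probability $\rho=R^{-\varepsilon}\sqrt{R/M}$. Then $N$ concentrates around $R^{-\varepsilon}\sqrt{RM}=R^{K/2-\varepsilon}$, which far exceeds $n+R$.

The set is also spanning with probability tending to 1. A linear function modulo 2 has the form $\sum_kf_k(\omega_k)$. Let $w$ be the maximum over $k$ of the number of indices at which $f_k$ takes its less frequent value. For each $w\ge1$ there are at most $2(R+1)^{mw}$ such functions, and each is nonzero at $wM/R$ positions or more. So each vanishes on $\Omega$ with probability at most $\exp(-wR^{K/2-1-\varepsilon})$, and a union bound applies. By Theorem 1, $\Omega$ determines the CPD.

Now count trades of length $j$. After cancelling common positions, we need only those whose two lists are disjoint. Suppose the list with fewer distinct positions has $a$ of them. It can be chosen in at most $M^aj^j$ ways. The other list arises by permuting the values in each mode, in at most $j^{mj}$ ways. The trade lies in $\Omega$ with probability at most $\rho^{2a}$. Since $\rho^2M=R^{1-2\varepsilon}$, the expected number of these trades is at most $j\,(j^KR^{1-2\varepsilon})^j$.

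The multiples of one form of degree $j$ fill at most a fraction $(\ell/R)^j$ of the dimension of the forms of degree $\ell$. Take $\ell=\lfloor R^{\varepsilon/(K+1)}\rfloor$, which also bounds all smaller degrees. The sum of these fractions over all trades has expectation at most $\sum_{j\ge2}jR^{-\varepsilon j}$, which tends to 0. Markov's inequality gives the following limit on the method.

**Theorem 3.** *Fix $K\ge3$ and $0<\varepsilon<1/2$, let $D_1=\cdots=D_K=R$, and draw $\Omega$ as above. With probability tending to 1 as $R\to\infty$, $\Omega$ determines the CPD and has $n+(1+o(1))R^{-\varepsilon}\sqrt{RM}$ members, yet (C) fails for all factors and all $2\le\ell\le R^{\varepsilon/(K+1)}$.*

The binomials of trades span all the equations of $Z$ [19, Lemma 4.1]. Adding other equations of degree at most $\ell$ would therefore not help.

## IV. Handling Noise

The experiments in [3] show mean errors far above the medians. We show that with $n+R$ columns, no estimator can keep the mean error proportional to the noise. The mechanism is the one behind the infinite expected condition number of two-slice tensors [20].

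Let $\Omega$ determine the CPD, with $N=n+R$. Let the factors be standard Gaussian, and add independent $\mathcal N(0,\sigma^2)$ noise to the observed entries. The *error* is the Euclidean distance between the true and estimated lists of rank-1 terms, minimized over orderings.

By Theorem 1, $\Omega$ contains a ladder. Put $\Omega_0=\Omega\setminus\{b_1,\dots,b_R\}$, so that $\Omega_0\cup\{b_1\}$ is spanning and has $n+1$ members. Project the columns onto their leading $R$-dimensional singular subspace, diagonalize the pencil of the ladder, and complete each term from $\Omega_0\cup\{b_1\}$. This estimator is exact without noise, and smooth near almost every noiseless input. Its median error is therefore $\mathcal O(\sigma)$.

For the mean, describe term $r$ by $\mathbf u^{1r}$, the restriction $\mathbf w^r$ of $\mathbf v^r$ to $\Omega_0$, and $\lambda_r$. The last $n+1$ coordinates are monomials with independent exponents. So the parameters have a density bounded below on a small box, centered where $\mathbf u^{1r}$ is the $r$-th unit vector, $\mathbf w^r=\mathbf 1$ and $\lambda_r=1$.

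Consider the map
$$\mathbf u^{12}\mapsto\mathbf u^{12}+t\,\mathbf u^{11},\qquad\mathbf w^1\mapsto\mathbf w^1-t\,\mathbf w^2,\qquad t=\frac{\sigma}{|\lambda_1-\lambda_2|}.$$
Restrict it to the points of a smaller concentric box at which $t$ is below a small constant. It is then injective, preserves volume, and takes values in the original box.

The map fixes the columns in $\Omega_0$. It moves column $b_i$ by $t(\lambda_2-\lambda_1)\mathrm w^2_{a_i}\mathbf u^{11}$, which is $\mathcal O(\sigma)$. Hence the data distributions at a point and at its image have total variation distance bounded away from 1. Their lists of terms are at distance at least a constant times $t$. For any estimator, the two expected errors thus sum to at least a constant times $t$. The integral of $t$ over the domain has order $\sigma\log(1/\sigma)$.

**Corollary 2.** *Assume* **A2** *and the Gaussian model above, and let $\Omega$ determine the CPD with exactly $n+R$ columns. As $\sigma\to0$, some estimator has median error $\mathcal O(\sigma)$, but every estimator has mean error at least $c\,\sigma\log(1/\sigma)$. The constants depend on the dimensions, $R$ and $\Omega$.*

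## V. Conclusions

For generic real tensors with $2\le R\le D_1$, the column sets that determine the CPD have a complete combinatorial description. The set used in [3] is as small as possible, and every determining set of that size contains a pencil. With one more column, only the spanning condition remains. At fixed order and large $M$, any spanning set of $n+M^\varepsilon\sqrt{RM}$ columns can also be decoded in polynomial time.

That guarantee is asymptotic and assumes exact arithmetic, and we have not tested the algorithm numerically. Theorem 3 restricts linearization only. Whether another method can efficiently decode every spanning set of $n+R+1$ columns remains open, as does the case $R>D_1$.
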